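\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\def\A{\mathbf{A}}
\def\W{\mathbf{W}}
\def\ba{\mathbf{a}}
\def\e{\mathbf{e}}
\def\g{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}

\begin{document}

\title{A Short Convergence Proof for Alternating Reweighted Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase retrieval with outliers can be posed as a smoothed $\ell_p$ fit over a signal and a vector of unit-modulus phases. Qian, Fu, Sidiropoulos, Huang and Xie showed that their alternating iteratively reweighted least squares algorithm converges to the set of Karush-Kuhn-Tucker (KKT) points of this problem. This paper gives a shorter proof from first principles. One chain of inequalities shows that each iteration lowers the cost by at least a fixed multiple of the squared KKT residual. Hence only finitely many iterates can be farther than a given distance from the KKT set. The same argument covers the gradient version of the algorithm, gives an explicit rate, and shows that the rank assumption on the measurement matrix can be dropped.
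\end{abstract}

\section{Introduction}

\emph{Phase retrieval} is the task of estimating a signal $\x\in\mathbb{C}^N$ when the phases of its linear measurements are lost. For a known matrix $\A=[\ba_1\ \cdots\ \ba_M]^H\in\mathbb{C}^{M\times N}$, the data are
\begin{equation*}
\y=|\A\x|+\mathbf{n}\in\mathbb{R}^M,
\end{equation*}
where $\mathbf{n}$ is noise. The classical methods \cite{GS,Fienup} alternate between guessing the missing phases and fitting the signal. Since a least squares fit is sensitive to outliers, Qian \emph{et al.} \cite{Qian} proposed solving
\begin{equation}\label{P}
\min_{\x,\ |\bu|=\mathbf{1}} f(\x,\bu):=\sum_{m=1}^M\left(|y_mu_m-\ba_m^H\x|^2+\epsilon\right)^{p/2}
\end{equation}
with $0<p<2$ and $\epsilon>0$. Their algorithm, AltIRLS, alternates one step of iteratively reweighted least squares (IRLS) in $\x$ with exact minimization in $\bu$. Their main theorem \cite[Proposition~2.1]{Qian} states that the iterates converge to the set of KKT points of \eqref{P} when $\A$ has full column rank.

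The proof in \cite{Qian} follows the pattern of block successive upper-bound minimization \cite{BSUM}. It builds a majorizer from a variational formula for the loss, and then derives one chain of inequalities for monotonicity and another along a convergent subsequence. It passes to the limit in each block and transfers stationarity from the majorizer to the cost. Boundedness and an argument by contradiction finish the proof.

We know of no other proof written for this theorem, but there is related general theory. Peng and Vidal \cite{PV} and Li \emph{et al.} \cite{Li} analyze block majorization-minimization under nonconvex constraints, and obtain rates for block methods using smoothness hypotheses and Riemannian tools. Close to our estimate is the recent analysis of alternating IRLS for tensor autoregression by Chen, K\"ummerle and Zhao \cite[Theorem~3]{CKZ}. They bound the decrease of the cost by block gradients, for an unconstrained problem and under assumptions of bounded iterates and uniform curvature. For the least squares loss with Fourier measurements, Pauwels \emph{et al.} \cite{Pauwels} use the Kurdyka-\L{}ojasiewicz property to prove convergence of the signal estimates to a single point.

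\noindent{\bf Contributions:}
We prove the theorem of \cite{Qian} in full, without invoking any of these results. The proof follows a single vector $\g$, the residual of the weighted normal equations. At every iterate, $\g$ is the entire KKT residual, because the multipliers of the nonconvex constraints can be written down exactly. The next iteration lowers the cost by at least a constant times $\|\g\|^2$, and a count of iterations ends the proof. The variational formula, the subsequence inequalities, the blockwise limits and the transfer of stationarity are all avoided. Nor do we need a Lipschitz gradient, a lower bound on curvature, or an estimate of the distance between successive iterates.

The individual devices are classical. The tangent inequality behind IRLS appears in \cite{Huber,AH}. Comparing an exact block step with a gradient step, while the other block is already optimal, is the approach to alternating minimization in \cite{BT,Beck}; see also \cite{PV}. The final count is a compactness argument in the style of Zangwill \cite{Zangwill}. What we add is the observation that, once the comparison is made inside the weighted least squares problem, these devices prove the whole theorem in a few lines.

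\noindent{\bf Notation:}
The superscripts $*$, $H$ and $\dagger$ denote conjugate, conjugate transpose and pseudo-inverse. The modulus $|\cdot|$ and the product $\odot$ act entrywise. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\mathrm{dist}$ for Euclidean distance.

\section{Algorithms and Convergence}

\subsection{AltIRLS}

To each pair $\z=(\x,\bu)$ we attach the quantities
\begin{equation}\label{defs}
\begin{aligned}
\e&=\y\odot\bu-\A\x,\\
w_m&=\tfrac{p}{2}\left(|e_m|^2+\epsilon\right)^{p/2-1},\\
\W&=\mathrm{diag}\left(\sqrt{w_1},\ldots,\sqrt{w_M}\right),\\
\g&=\A^H\W^2\e.
\end{aligned}
\end{equation}
They are continuous in $\z$ because $\epsilon>0$. A superscript $(r)$ means evaluation at the iterate $\z^{(r)}=(\x^{(r)},\bu^{(r)})$ of Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{AltIRLS \cite{Qian}}\label{alg}
\begin{algorithmic}[1]
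\State Choose any $\x^{(0)}\in\mathbb{C}^N$
\For{$r=0,1,2,\ldots$}
\State Choose $\bu^{(r)}\in\arg\min_{|\bu|=\mathbf{1}}f(\x^{(r)},\bu)$
\State $\x^{(r+1)}=(\W^{(r)}\A)^\dagger\W^{(r)}(\y\odot\bu^{(r)})$
\EndFor
\end{algorithmic}
\end{algorithm}

Line 4 minimizes $\|\W^{(r)}(\y\odot\bu^{(r)}-\A\x)\|$ over $\x$. As for line 3, when $|u_m|=1$ we have
\begin{equation*}
|e_m|^2=y_m^2+|\ba_m^H\x|^2-2\,\mathrm{Re}\{y_mu_m^*\ba_m^H\x\}.
\end{equation*}
Thus $\bu$ is optimal for $\x$ exactly when
\begin{equation}\label{aligned}
|u_m|=1,\quad y_mu_m^*\ba_m^H\x=|y_m\ba_m^H\x|\quad\text{for all }m.
\end{equation}
We call such a pair \emph{aligned}. One may take $u_m=e^{j\angle(\ba_m^H\x)}$ if $y_m\geq0$, and its negative if $y_m<0$. When $y_m\ba_m^H\x=0$, any phase is allowed.

A feasible pair is a KKT point of \eqref{P} if the Lagrangian $f+\sum_m\lambda_m(|u_m|^2-1)$ is stationary there for some real $\lambda_1,\ldots,\lambda_M$. Its Wirtinger derivatives with respect to $\x^*$ and $u_m^*$ are $-\g$ and $w_my_me_m+\lambda_mu_m$, so the conditions read
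\begin{equation}\label{kkt}
\g=\mathbf{0},\qquad w_my_me_m+\lambda_mu_m=0\quad\text{for all }m.
\end{equation}
Let $\cK$ be the set of KKT points. The theorem of Qian \emph{et al.} is the following.

\begin{proposition}\label{main}
Let $0<p<2$, $\epsilon>0$ and $\y\in\mathbb{R}^M$, and let $\A$ have full column rank. Then every sequence generated by Algorithm~\ref{alg} satisfies
\begin{equation*}
\lim_{r\to\infty}\mathrm{dist}(\z^{(r)},\cK)=0.
\end{equation*}
\end{proposition}
\begin{IEEEproof}
The complete argument is in Appendix~\ref{appA}.
\end{IEEEproof}

As in \cite[Proposition~2.1]{Qian}, the assertion is that the whole sequence approaches the set $\cK$, not that it has a single limit. The apparent obstacle is that $u_m$ can jump when $\ba_m^H\x$ is near zero. This does no harm, because the proof measures the KKT residual at the start of each step, where the phases are already optimal. It never compares $\bu^{(r+1)}$ with $\bu^{(r)}$ in norm.

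\begin{remark}
In \cite{Qian} the phase step is defined and analyzed as the minimization in line 3, but the pseudocode uses $u_m=e^{j\angle(\ba_m^H\x)}$ for all $m$. The two agree for nonnegative data. For negative data the sign change is necessary. With $M=N=1$, $\A=1$, $\y=-1$ and $\x^{(0)}=1$, the unsigned formula gives $\x^{(r)}=\bu^{(r)}=(-1)^r$, whereas every KKT point has $\x=-\bu$.
\end{remark}

\subsection{AltGD}

The second algorithm of \cite{Qian}, AltGD, replaces line 4 by the gradient step
\begin{equation}\label{gd}
\x^{(r+1)}=\x^{(r)}+\g^{(r)}/\mu^{(r)},\qquad \mu^{(r)}\geq\|\W^{(r)}\A\|^2.
\end{equation}
Since $p<2$, no weight exceeds $\frac{p}{2}\epsilon^{p/2-1}$. At every pair, therefore,
\begin{equation}\label{L}
\|\W\A\|^2\leq L:=\tfrac{p}{2}\,\epsilon^{p/2-1}\|\A\|^2.
\end{equation}
In particular, the choice $\mu^{(r)}=\|\W^{(r)}\A\|^2$ is bounded.

\begin{corollary}\label{corGD}
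Proposition~\ref{main} also holds for AltGD, provided that $\bar\mu:=\sup_r\mu^{(r)}<\infty$.
\end{corollary}
\begin{IEEEproof}
The argument is in Appendix~\ref{appB}.
\end{IEEEproof}

\begin{remark}
No upper restriction on $\mu^{(r)}$ is stated in \cite[Corollary~2.1]{Qian}, but one is needed. Take $M=N=1$, $\A=\y=1$, $\x^{(0)}=2$ and $\mu^{(r)}=2^{r+2}w_1^{(r)}$. Then $\x^{(r)}=1+\prod_{k=0}^{r-1}(1-2^{-k-2})\geq3/2$, whereas $|\x|=1$ on $\cK$.
\end{remark}

\subsection{Further Consequences}

The proof also bounds the number of iterations needed to reach a given KKT residual, and it applies to matrices of any rank.

\begin{corollary}\label{corRate}
Proposition~\ref{main} and Corollary~\ref{corGD} hold for every nonzero $\A$. Each iterate satisfies all the KKT conditions except possibly $\g=\mathbf{0}$, and for every $R\geq1$,
\begin{equation}\label{rate}
\min_{0\leq r<R}\|\g^{(r)}\|^2\leq\frac{C\,f(\z^{(0)})}{R},
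\end{equation}
where $C=L$ for AltIRLS and $C=\bar\mu$ for AltGD.
\end{corollary}
\begin{IEEEproof}
The argument is in Appendix~\ref{appB}.
\end{IEEEproof}

\section{Conclusion}

The convergence of AltIRLS to the KKT set comes down to two facts: the phase step leaves $\g$ as the only KKT residual, and the signal step lowers the cost by at least $\|\g\|^2/L$. Both are checked by direct computation at a single iterate. The same computation handles AltGD, gives a rate, and does not depend on the rank of $\A$.

\appendices

\section{Proof of Proposition~\ref{main}}\label{appA}

\emph{Step 1: Each iteration lowers $f$ by at least $\|\g\|^2/L$.}
Let $(\x,\bu)$ and $(\x^+,\bu^+)$ be consecutive iterates, and evaluate $\e,\W,\g$ at the first. Put $\mu=L$, so that $\mu\geq\|\W\A\|^2$ by \eqref{L}. Then
\begin{subequations}\label{chain}
\begin{align}
f(\x^+&,\bu^+)-f(\x,\bu)\notag\\
&\leq f(\x^+,\bu)-f(\x,\bu)\label{c1}\\
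&\leq\|\W(\y\odot\bu-\A\x^+)\|^2-\|\W\e\|^2\label{c2}\\
&\leq\|\W(\e-\A\g/\mu)\|^2-\|\W\e\|^2\label{c3}\\
&=\frac{\|\W\A\g\|^2}{\mu^2}-\frac{2\|\g\|^2}{\mu}
\leq-\frac{\|\g\|^2}{\mu}.\label{c4}
\end{align}
\end{subequations}
Here \eqref{c1} is the optimality of $\bu^+$. Inequality \eqref{c2} holds term by term, since the concave function $t\mapsto(t+\epsilon)^{p/2}$ lies below its tangent at $t=|e_m|^2$, whose slope is $w_m$. Inequality \eqref{c3} compares the weighted least squares minimizer $\x^+$ with the point $\x+\g/\mu$. In \eqref{c4} we expand the square and use $\g=\A^H\W^2\e$.

\emph{Step 2: An aligned pair with $\g=\mathbf{0}$ lies in $\cK$.}
At any aligned pair, the number
\begin{equation*}
\lambda_m:=-w_my_me_mu_m^*=w_m\left(|y_m\ba_m^H\x|-y_m^2\right)
\end{equation*}
is real. It solves the second equation of \eqref{kkt} because $|u_m|=1$.

\emph{Step 3: Only finitely many iterates are far from $\cK$.}
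Let $\cS$ be the set of aligned pairs with $f\leq f(\z^{(0)})$. It contains every iterate by Step 1, and it is closed by \eqref{aligned}. It is also bounded: on $\cS$ we have $|e_m|^p\leq f(\z^{(0)})$, so $\A\x=\y\odot\bu-\e$ is bounded, and $\A$ is injective.

Fix $\delta>0$, and remove from $\cS$ all open balls of radius $\delta$ centered in $\cK$. The remaining set $\cS_\delta$ is compact, and by Step 2 the continuous function $\g$ has no zero on it. Hence $\|\g\|^2\geq\eta$ on $\cS_\delta$ for some $\eta>0$. By Step 1, the cost never increases, and it falls by at least $\eta/L$ after each iterate in $\cS_\delta$. Since $f\geq0$, there are at most $Lf(\z^{(0)})/\eta$ such iterates. All the others are within $\delta$ of $\cK$. \hfill$\blacksquare$

\section{Proof of Corollaries~\ref{corGD} and \ref{corRate}}\label{appB}

For AltGD, take $\mu=\mu^{(r)}$ in \eqref{chain}. By \eqref{gd}, inequality \eqref{c3} becomes an equality and \eqref{c4} remains valid. Thus Step 1 holds with $\bar\mu$ in place of $L$, and Steps 2 and 3 give Corollary~\ref{corGD}.

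Steps 1 and 2 apply to any nonzero $\A$. Step 2 supplies the multipliers at each iterate. Summing the decrease in Step 1 gives $\sum_{r<R}\|\g^{(r)}\|^2\leq Cf(\z^{(0)})$, which implies \eqref{rate}.

The rank was used only to bound $\cS$. Since $\W$ is invertible, the range of $(\W\A)^\dagger$ equals $\mathrm{range}(\A^H)$, which also contains $\g$. For either algorithm, all $\x^{(r)}$ with $r\geq1$ therefore lie in the affine space $\x^{(1)}+\mathrm{range}(\A^H)$, on which $\A$ is injective. Restrict $\cS$ to pairs whose first component lies in this space. Step 3 then applies to the iterates with $r\geq1$. \hfill$\blacksquare$

\end{document}
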